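# A Two-Term Proof of Consistency for Nonparametric Bayes Risk Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chen and Fu estimate the Bayes risk by a leave-one-out average of conditional risks computed from density estimates. Their main theorem states that this average converges to the Bayes risk in probability and in the $k$th mean for every $k>0$. A short self-contained proof is given which examines only two terms of the average. The assumptions are finitely many classes, finite nonnegative losses, independent identically distributed labeled samples, and nonnegative density estimates that converge in probability at almost every point. The densities need not be bounded or continuous. The same argument gives the other convergence theorems of Chen and Fu. It also covers class sizes fixed in advance, provided that these tend to infinity, their proportions tend to the priors, and each density is consistently estimated from its own class.**

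## I. Introduction

Let a pattern belong to one of $M$ classes, with prior probabilities $\eta_1,\dots,\eta_M$. In class $i$, let its measurement have density $f_i$ with respect to a $\sigma$-finite measure $dx$. Write $\mu$ for the mixture distribution, whose density is $\sum_i\eta_if_i$. Deciding for class $j$ when class $i$ is true costs $L(i,j)$, where $0\le L(i,j)\le\bar L<\infty$. The smallest expected cost of a decision rule is the Bayes risk

$$R_B=\int\min_j\sum_{i=1}^M L(i,j)\,\eta_if_i(x)\,dx. \tag{1}$$

When the priors and densities are unknown, $R_B$ has to be inferred from labeled samples. Chen and Fu [1] estimate the conditional risk at each sample from the remaining samples and average the results. Their main result [1, Theorem 5] is that, for independent identically distributed (i.i.d.) samples and nonnegative, pointwise consistent density estimates, this average converges to $R_B$ in probability and in the $k$th mean.

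This paper gives a simpler proof. Up to $O(1/n)$, the mean square error of the average is the expected product of two of its terms, each centered at $R_B$. In the limit these two factors are independent and have mean zero, so the error vanishes.

## II. Nonparametric Risk Estimation Procedures

Earlier estimates related to the present one are of two kinds. Those of the first kind count the errors of a classifier, which may be i) the nearest neighbor rule [2] or ii) a rule built from density estimates [3], [4]. Those of the second kind average a conditional risk. This approach was taken by Fukunaga and Kessell [5], and it was combined in [1] with the leave-one-out method [6]. Later instances are the posterior-probability error estimates of [7] and the soft-label estimates of [8], [9].

The only earlier proof of the theorem known to the author is that of [1]. It introduces an auxiliary estimate, the sample mean of the true conditional risk. The difference between the two estimates is controlled term by term through the Markov and triangle inequalities. The law of large numbers is then applied to the auxiliary estimate, and the two limits are combined.

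The device used here instead, expanding a square into products of pairs, is classical. Rogers and Wagner [10] and Devroye and Wagner [11] applied it to leave-one-out error counts, where the products are controlled by the stability of the rule; see also [12, Theorem 2.5]. The reduction of an average to two asymptotically independent terms is standard in the theory of propagation of chaos [13, Proposition 2.2]. The continuity step (7) below is that of [1, Lemma 1], and it is proved again in place. No result from any of these works is assumed.

## III. Leave-One-Out Estimation of Bayes Risk

For a vector $a\in[0,\infty)^M$, define

$$G(a)=\frac{\min_j\sum_i L(i,j)\,a_i}{\sum_i a_i}\quad(a\ne0),\qquad G(0)=0. \tag{2}$$

The function $G$ takes values in $[0,\bar L]$ and is continuous at every $a\neq0$. Any other value of $G(0)$ in $[0,\bar L]$ would serve equally well.

Put $a(x)=(\eta_if_i(x))_{i\le M}$. Its coordinates sum to the density of $\mu$, so $a(x)\ne0$ for $\mu$-almost every $x$. The conditional Bayes risk is $\gamma_B(x)=G(a(x))$, and (1) reads

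$$R_B=\int\gamma_B\,d\mu. \tag{3}$$

Let $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ be the samples with their class labels, and let $n_i$ of them belong to class $i$. Let $\hat f_i(x\mid D_n)$ be a nonnegative real-valued estimate of $f_i(x)$, jointly measurable in $x$ and $D_n$. The estimated conditional risk is

$$\gamma_n^0(x\mid D_n)=G(\hat a_n(x)),\qquad \hat a_n(x)=\Big(\frac{n_i}{n}\,\hat f_i(x\mid D_n)\Big)_{i\le M}. \tag{4}$$

For $n\ge2$, let $D_n^{(t)}$ be $D_n$ with its $t$th pair removed. The estimate of Chen and Fu is

$$\hat R_n^0=\frac1n\sum_{t=1}^n\gamma_{n-1}^0\big(X_t\mid D_n^{(t)}\big). \tag{5}$$

(The upper limit of this sum is misprinted as $M$ in the definition in [1]. The proof there uses $n$.)

## IV. Asymptotic Properties of $\hat R_n^0$

Throughout this section the pairs $(X_t,Y_t)$ are i.i.d. from the model of Section I, and the density estimates satisfy the following condition.

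**(A)** For each $i$ with $\eta_i>0$ and for $\mu$-almost every $x$, $\ \hat f_i(x\mid D_n)\xrightarrow{P}f_i(x)$ as $n\to\infty$.

This is the consistency assumption of [1]. The boundedness and continuity of the $f_i$, also assumed there, are not needed. A class with $\eta_i=0$ requires no condition, because its coordinate in both $a(x)$ and $\hat a_n(x)$ is almost surely zero.

*Theorem 1:* For i.i.d. labeled samples and under (A), $\hat R_n^0\to R_B$ in probability and in the $k$th mean for every $k>0$.

*Proof:* Draw two of the $n$ terms of the sum (5) at random, without replacement and independently of the data. Call them $Z,Z'$, and let $X,X'$ be the samples at which they are evaluated. Expanding the square gives

$$E(\hat R_n^0-R_B)^2=\frac1n\,E(Z-R_B)^2+\frac{n-1}{n}\,E\big[(Z-R_B)(Z'-R_B)\big]. \tag{6}$$

For $\mu$-almost every $x$, condition (A) and Bernoulli's law $n_i/n\xrightarrow{P}\eta_i$ give $\hat a_n(x)\xrightarrow{P}a(x)\neq0$. By the continuity of $G$,

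$$\gamma_n^0(x\mid D_n)\xrightarrow{P}\gamma_B(x). \tag{7}$$

The omitted sample $X$ has law $\mu$ and is independent of the other $n-1$ pairs, which are distributed as $D_{n-1}$. Hence, for every $\varepsilon>0$, bounded convergence gives

$$\Pr\{|Z-\gamma_B(X)|>\varepsilon\}=\int\Pr\{|\gamma_{n-1}^0(x\mid D_{n-1})-\gamma_B(x)|>\varepsilon\}\,\mu(dx)\to0, \tag{8}$$

and likewise for $Z'$ and $X'$. Thus, with probability tending to one, the product in (6) is within $2\bar L\varepsilon$ of

$$(\gamma_B(X)-R_B)(\gamma_B(X')-R_B).$$

This last product has mean zero by (3), since $X$ and $X'$ are independent. Every factor is at most $\bar L$ in absolute value and $\varepsilon$ is arbitrary, so (6) tends to zero.

Convergence in probability follows by Chebyshev's inequality. Convergence in the $k$th mean follows from

$$E|\hat R_n^0-R_B|^k\le\varepsilon^k+\bar L^k\Pr\{|\hat R_n^0-R_B|>\varepsilon\}.\qquad\blacksquare$$

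If the density estimates do not depend on the order of the samples, $Z$ and $Z'$ may simply be the first two terms of (5). The random draw makes this symmetry unnecessary.

The remaining results of [1], namely Lemma 1, Theorems 1–4, and Corollaries 1–3, concern $\gamma_n^0$ and its integral

$$\tilde R_n=\int\gamma_n^0(x\mid D_n)\,\mu(dx).$$

They are all contained in the next statement.

*Corollary 1:* Under the assumptions of Theorem 1, let $(U_n,u)$ be either $(\tilde R_n,R_B)$ or, for $\mu$-almost every $x$, $(\gamma_n^0(x\mid D_n),\gamma_B(x))$. Then $EU_n\to u$. Moreover, $U_n-u$ and $U_n-EU_n$ tend to zero in probability and in the $k$th mean for every $k>0$.

*Proof:* Take $X,X'$ with law $\mu$, independent of each other and of $D_n$. Put $Z=\gamma_n^0(X\mid D_n)$ and $Z'=\gamma_n^0(X'\mid D_n)$. Conditioning on $D_n$ gives

$$E(\tilde R_n-R_B)^2=E\big[(Z-R_B)(Z'-R_B)\big].$$

Since (8) holds with $n$ in place of $n-1$, this tends to zero as before. Together with (7), this shows that $U_n\xrightarrow{P}u$ in both cases. The other assertions follow because $0\le U_n\le\bar L$. $\blacksquare$

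## V. Utilization of Samples with Fixed Class Sizes

Consistency of a density estimate is usually stated for a nonrandom number of samples, as follows.

**(A′)** Each $\hat f_i$ is computed from the samples of class $i$ alone. When computed from $m$ independent samples with density $f_i$, it converges in probability to $f_i(x)$ as $m\to\infty$, for $\mu$-almost every $x$.

For i.i.d. labeled samples, (A′) implies (A), so Theorem 1 applies. To see this, fix $x$, $\varepsilon$, and a class with $\eta_i>0$. Let $q(m)$ be the probability of an error exceeding $\varepsilon$ with $m$ samples. Conditioning on the labels shows that the corresponding probability in (A) is $Eq(n_i)$. This tends to zero because $0\le q\le1$, $q(m)\to0$, and $n_i\to\infty$ in probability.

The proof of Theorem 5 in [1] treats i.i.d. samples, whereas the experiments there fix the class sizes beforehand. The two-term argument covers that design as well.

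*Corollary 2:* Let the labels be nonrandom, with $n_i\to\infty$ and $n_i/n\to\eta_i$ for every $i$. Let the samples be independent, those of class $i$ having density $f_i$, and assume (A′). Then $\hat R_n^0\to R_B$ in probability and in the $k$th mean for every $k>0$.

*Proof:* Identity (6) is unchanged. The two drawn samples belong to classes $i$ and $j$ with probability

$$\frac{n_i(n_j-\delta_{ij})}{n(n-1)}\to\eta_i\eta_j,$$

so pairs of classes with $\eta_i\eta_j=0$ contribute $o(1)$.

Condition on classes $i,j$ with $\eta_i\eta_j>0$. Then $X,X'$ are independent with densities $f_i,f_j$, and both laws are absolutely continuous with respect to $\mu$. Each of $X,X'$ is independent of the class samples used in its term, which number $n_l$ or $n_l-1$ in class $l$. By (A′) and the continuity of $G$, (7) holds for these training sets. Therefore (8) holds conditionally, with $f_i(x)\,dx$ or $f_j(x)\,dx$ in place of $\mu(dx)$.

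With $c_i=\int(\gamma_B-R_B)f_i\,dx$, it follows that

$$E\big[(Z-R_B)(Z'-R_B)\big]\to\sum_{i,j}\eta_i\eta_jc_ic_j=\Big(\sum_i\eta_ic_i\Big)^2=0,$$

where the last equality is (3). The proof ends as that of Theorem 1 does. $\blacksquare$

## VI. Conclusions

For i.i.d. labeled samples, finite nonnegative losses, and nonnegative density estimates satisfying (A), consistency of the leave-one-out estimate follows from identity (6) and the limit of a single product. The pointwise step (7) is shared with [1]. The simplification lies in what follows that step.

*1) The Leave-One-Out Estimate:* The auxiliary sample mean, the law of large numbers for it, and the comparison of two sums of $n$ terms are replaced by the independence of two samples. The original argument for this theorem is itself short, so the gain is in the number of ingredients more than in length. The passage from a fixed point to an omitted sample, which is only asserted in [1], is proved in (8).

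*2) The Integrated Estimate:* In [1], convergence of $\tilde R_n$ is reached through a lemma, four theorems, and their corollaries, with the help of an upper bound on the densities. Here it follows from the same product, and no such bound is required.
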